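# Certified Ordinal Optimisation with an Unknown Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal optimisation simulates $n$ candidates, evaluates the true performance of $m$ of them, and aims to return one in the best $100\alpha$ percent. We study what can be guaranteed when the dependence between simulated and true performance is unknown. Our procedures use ranks only and may abstain. They must make a false percentile claim with probability at most $\delta$ under every left tail decreasing copula, a class that covers all continuous models with independent additive noise.

If the winner of a large simulated race eventually reaches every percentile, then with unlimited simulation and suitably chosen race sizes, the best probability of certifying $\alpha$ tends to $\min\{1,m!\,\delta\}$ as $\alpha\to0$. Five true evaluations then suffice for any percentile at $\delta=0.01$. For copulas that are stochastically increasing in both directions, we determine the best percentile certifiable from a finite budget, for fixed $\delta$, up to a constant factor in $\alpha$ and factors polylogarithmic in $n$ in the budget. One procedure attains it for all these copulas. For the Gaussian copula we find the exact exponent of the required $n$ when $m$ is a power of $1/\alpha$, and show that bounded $m$ requires superpolynomial $n$.

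**Keywords:** Ordinal optimisation · Secretary problem · Copulas · Distribution-free certification

## 1 Introduction

Many design problems are solved by screening candidates with a cheap simulator and testing a few survivors on the real system. Ordinal optimisation [1, 2] supports this practice by softening the goal: it asks for a candidate in the best $100\alpha$ percent of the population, with probability $1-\delta$. The baseline is the *blind pick*, which ignores the simulator and needs about $\alpha^{-1}\log(1/\delta)$ true evaluations [2, 3].

Chin, Rowe, Shames, Manzie and Nešić [4] cast simulator screening as an offline version of the noisy secretary problem [5]. They showed that its success probability depends only on the copula of simulated and true performance. For a known Gaussian copula with positive correlation, they found sample sizes at which one selection reaches any prescribed percentile. They left open the treatment of other copulas, and of copulas that are not specified exactly. The second question is the main obstacle to using such guarantees, because they depend on a far corner of the copula about which there is little real data.

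The same authors [6] estimate the correlation from fully evaluated samples, assuming that the copula is within a given distance of a Gaussian one. Kim et al. [7] estimate high-fidelity tails using importance sampling and extreme value theory. Ma and Zhao [8] make no assumption on the simulator, and show that certifying its choice from a pool of size $N$ as nearly the best takes at least order $N$ true evaluations in the worst case. Other recent audits certify the performance curve of best-of-$n$ selection [9], which is a different target from the population percentile.

In this paper we show that a qualitative assumption is enough: better candidates tend to look better in simulation. Under it, a few true evaluations can certify an extreme percentile. There are three main results.

- **Unlimited simulation.** For any simulator whose race winners eventually reach every percentile, simulation improves on the blind pick by a factor $m!$ in the certification probability as $\alpha\to0$, until that probability reaches one. No rank-based procedure does better (Theorem 3.1).
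- **Finite simulation.** For copulas that are stochastically increasing in both directions, an explicit integral gives the best certifiable percentile, up to a constant factor in the percentile and polylogarithmic factors in the budget, at fixed $\delta$. It is attained without knowledge of the copula (Theorem 3.2).
- **Gaussian copulas.** We compute the required $\log n$ to first order whenever $m$ grows faster than every power of $\log(1/\alpha)$ (Theorem 4.1).

Several ideas are borrowed. Our first procedure uses the random choice of scale from selective prediction, due to Drucker [10] and developed by Qiao and Valiant [11]. Our second multiplies ratios over nested events, as in subset simulation [12], although we cannot sample from level sets of the true performance. The impossibility proofs hide probability mass in the manner of Bahadur and Savage [13], and the Gaussian one uses a one-sided form of Huber's least favourable density [14].

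Section 2 states the problem. Section 3 treats general copulas, Section 4 specialises to the Gaussian copula, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $y_+=\max\{y,0\}$, and $t=\log(1/\alpha)$ throughout. The standard Gaussian density and upper tail function are $\phi$ and $Q$. The symbol $\partial_x$ denotes the left derivative in $x$.

### 2.2 Setup

Candidates are i.i.d. copies of a pair $(Z,X)$ with continuous marginals. Here $Z$ is the simulated performance, $X$ is the true performance, and smaller values are better. Put $U=F_Z(Z)$ and $V=F_X(X)$. The copula is $C(u,x)=\Pr(U\le u,V\le x)$, and $C(x|u)=\Pr(V\le x\mid U=u)$.

A *race* of size $N$ draws $N$ new candidates and orders them by $Z$. As in [4], $p^C_{\rm success}(N,m,\alpha)$ is the probability that at least one of the first $m$ has $V\le\alpha$.

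**Definition 2.1 (Valid procedure).** A *procedure with budget $(n,m)$* draws at most $n$ candidates and sees the order of their $Z$-values. It evaluates at most $m$ of them, chosen adaptively and possibly at random, and sees the relative order of the evaluated $X$-values. It returns the best evaluated candidate, with value $\widehat X$, and announces a level $\widehat\alpha\in(0,1]$. It is *$\delta$-valid over a class $\mathcal K$* of copulas if
$$\Pr\nolimits_C\big(F_X(\widehat X)>\widehat\alpha\big)\le\delta\qquad\text{for every }C\in\mathcal K .$$
It *certifies* $\alpha$ when $\widehat\alpha\le\alpha$, and it *abstains* by announcing $\widehat\alpha=1$.

**Definition 2.2 (Certification probability).** For $\alpha,\delta\in(0,1)$, let $p^{C,\mathcal K}_{\rm cert}(n,m,\alpha)$ be the supremum of $\Pr_C(\widehat\alpha\le\alpha)$ over procedures with budget $(n,m)$ that are $\delta$-valid over $\mathcal K$. We write $n=\infty$ for the supremum over $n$.

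A procedure may thus be designed with $C$ in mind, but it must remain valid if that guess is wrong. The guarantees of [4] correspond to $\mathcal K=\{C\}$ and a constant $\widehat\alpha$.

**Problem 2.1 (Inversion with an unknown copula).** For a class $\mathcal K$ defined by a qualitative condition:

(a) how many true evaluations are needed to certify $\alpha$ with high probability?

(b) how many simulations are then needed?

### 2.3 Dependence Modelling

We use four classes of copulas; see [15, §5.2].

- $\mathcal S$: $C(u,x)$ is concave in $u$. Equivalently, $X$ is stochastically increasing in $Z$. This is the dependence condition used in [4].
- $\mathcal L$: $C(u,x)/x$ is non-increasing in $x$. Equivalently, $Z$ is *left tail decreasing* in $X$.
- $\mathcal B$: $C$ is concave in each argument, so that each variable is stochastically increasing in the other.
- $\mathcal T$: $C$ has a totally positive density of order two (positive likelihood ratio dependence).

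We have $\mathcal T\subset\mathcal B\subset\mathcal S\cap\mathcal L$. The Gaussian, Clayton and Frank copulas with positive, imperfect dependence lie in $\mathcal T$.

Our procedures are valid over $\mathcal L$. Suppose that $Z=g(X,Y)$, where $Y$ is independent of $X$ and $g$ is non-decreasing in its first argument. Then $\Pr(Z\le z\mid X=x)$ is non-increasing in $x$, and so is its average $\Pr(Z\le z\mid X\le x)$. Hence $\mathcal L$ covers $Z=X+Y$ for every noise law, however biased or heavy-tailed.

## 3 Properties of Certification Probability

### 3.1 Unlimited Simulation

The direction of the dependence assumption matters. If we know only that the copula lies in $\mathcal S$, then even a perfect simulator certifies nothing beyond the blind pick.

**Proposition 3.1 (No gain over $\mathcal S$).** For every $C\in\mathcal S$ and all integers $n\ge m\ge1$,
$$p^{C,\mathcal S}_{\rm cert}(n,m,\alpha)=\min\{1,\ \delta(1-\alpha)^{-m}\}.$$

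Over $\mathcal L$, the number of evaluations need not depend on $\alpha$ at all.

**Theorem 3.1 (Factorial law).** Let $C\in\mathcal L$ satisfy $\lim_{N\to\infty}p^C_{\rm success}(N,1,x)=1$ for every $x\in(0,1)$. Then for all $m\in\mathbb N$ and $\alpha,\delta\in(0,1)$,
$$\min\{1,\ m!\,\delta\}\ \le\ p^{C,\mathcal L}_{\rm cert}(\infty,m,\alpha)\ \le\ m!\,\delta\,(1-\alpha)^{-m}.$$
The upper bound holds for every copula.

The hypothesis says that the inversion problem of [4] is always solvable with one selection. It holds for every Gaussian copula with $\rho>0$. At $\delta=0.01$, five evaluations certify any $\alpha$ with probability arbitrarily close to one, whereas four do so with probability at most $0.24(1-\alpha)^{-4}$.

The lower bound comes from the following procedure.

**Algorithm 1 (Races at a random scale).** The inputs are $\alpha$, integers $m\ge2$ and $d\ge1$, and race sizes $N_1,\dots,N_{m^d}$. Identify the indices, in lexicographic order, with the words of length $d$ over $\{1,\dots,m\}$.

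1. Draw $k$ uniformly from $\{0,\dots,d-1\}$, and then a uniform word $w$ of length $k$.
2. Independently for $i=1,\dots,m$, draw $j_i$ uniformly among the indices beginning with $wi$. Run a race of size $N_{j_i}$ and evaluate its winner.
3. Announce $\alpha$ if each winner is truly better than the one before. Otherwise abstain.

Under $\mathcal L$, winners that stay outside the best $100\alpha$ percent cannot improve steadily at every scale. At a random scale they appear in perfect order with probability little more than $1/m!$. Validity holds for every choice of race sizes. A guess about the simulator is used only to make the sizes grow quickly enough for the test to be passed.

The same method determines when any bounded number of evaluations is enough.

**Proposition 3.2 (Bounded evaluations).** Let $C\in\mathcal B$ and $\delta<1/2$. Put $C(x|0)=\lim_{u\downarrow0}C(u,x)/u$ and $q=\lim_{x\downarrow0}C(x|0)$. There is an $m$ such that $p^{C,\mathcal L}_{\rm cert}(\infty,m,\alpha)\ge1-\delta$ for all $\alpha$ if and only if $q>0$. If $q=0$, no such $m$ exists even when $C$ is known.

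### 3.2 Finite Simulation

Problem 2.1(b) is governed by the following quantity.

**Definition 3.1 (Certifiable depth).** For $C\in\mathcal B$ and real $n,m\ge1$, let $H_C(n,m)=\int_0^1h_{n,m}(x)\,\mathrm dx$, where
$$h_{n,m}(x)=\sup\left\{\frac{\partial_xC(u,x)}{C(u,x)}:\ u\in(0,1],\ \ C(u,x)\ge\max\Big\{\frac um,\frac1n\Big\}\right\}$$
and $\sup\emptyset=0$. We call $u$ *feasible* at $x$ if it satisfies the constraint.

Feasibility says that the event $\{U\le u,V\le x\}$ is expected to occur among $n$ simulations, and also among $m$ evaluations of candidates with $U\le u$.

By concavity, $\partial_xC$ is an infimum of continuous difference quotients. Hence $h_{n,m}$ is upper semicontinuous, and so measurable. Also $h_{n,m}(x)\le1/x$, and $h_{n,m}(x)=0$ for $x<1/n$. Therefore $H_C(n,m)\le\log n$.

**Algorithm 2 (Ladder of races).** The inputs are $n\ge3$, $m\ge1$ and $\delta$. Set
$$J=\lceil10\log^2n\rceil,\qquad\gamma=\frac{\log n}{J},\qquad\eta=\frac1{8J},\qquad u_j=e^{-j\gamma}.$$
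Let $r$ be the least even integer with $r\ge96\eta^{-2}\log\big(400(J+1)/(\delta\eta^2)\big)$.

1. For $j=0,\dots,J$, run a race of size $N_j=\lceil4r\min\{n,m/u_j\}\rceil$ and evaluate its first $M_j=\lceil u_jN_j\rceil$ candidates. Let $R_j(y)$ count those with $X\le y$.
2. An interval $(y,y']$ may be assigned to any race $j$ with $R_j(y)\ge r$. It then has score $\log\big(R_j(y')/R_j(y)\big)-2\eta$.
3. Let $\log(1/\widehat\alpha)$ be the largest total score of a finite, possibly empty, family of disjoint assigned intervals.

Step 3 depends only on ranks and is a weighted interval scheduling problem.

**Theorem 3.2 (Optimal certifiable percentile).** Let $n\ge3$, $m\ge1$ and $\delta\in(0,1/4)$. Put $\Gamma=K(\log n)^6\log\big((\log n)/\delta\big)$, where $K$ is a suitable absolute constant.

(a) Algorithm 2 has budget $(\Gamma n,\Gamma m)$ and is $\delta$-valid over $\mathcal L$. For every $C\in\mathcal B$, with probability at least $1-\delta$,
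$$\log(1/\widehat\alpha)\ge H_C(n,m)-1 .$$

(b) Let any procedure with budget $(n,m)$ be $\delta$-valid over $\mathcal L$. For every $C\in\mathcal B$, with probability at least $1-4\delta$,
$$\log(1/\widehat\alpha)\le H_C(4n\log n,\ m/\delta)+1 .$$

Suppose that some valid procedure, even one designed for $C\in\mathcal B$, certifies $\alpha$ with probability greater than $4\delta$. Then Algorithm 2 with inputs $(4n\log n,m/\delta,\delta)$ certifies $e^2\alpha$ with probability at least $1-\delta$, knowing nothing about $C$.

Two examples show the range of behaviour. If $C$ has density at most $c$, as for the Frank copula, then feasibility forces $x\ge1/(cm)$. So $H_C(n,m)\le\log(cm)$ for all $n$, and order $1/\alpha$ evaluations are necessary.

Suppose instead that $C(x,x)\ge\kappa x$ for all $x$ and some $\kappa>0$, as for the Clayton copula. Let $n\ge m>\kappa^{-2}$ and $\theta=1/(\kappa m)$. The level $u=\theta^{k-1}$ is feasible throughout $[\theta^k,\theta^{k-1}]$ whenever $\kappa\theta^k\ge1/n$. That interval contributes at least $\log(\kappa/\theta)$, so
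$$H_C(n,m)\ge\left\lfloor\frac{\log(\kappa n)}{\log(\kappa m)}\right\rfloor\log(\kappa^2m).$$
Taking $m=\log n$ shows that polylogarithmically many evaluations and $\alpha^{-1-o(1)}$ simulations suffice.

## 4 Gaussian Copula Certification

The Gaussian copula lies between these examples. Fix its correlation $\rho\in(0,1)$ and put $s^2=1-\rho^2$. Fix also $\delta\in(0,1/4)$ and any class $\mathcal K$ with $\mathcal T\subseteq\mathcal K\subseteq\mathcal L$.

Let $n^*(m,\alpha)$ be the least $n$ for which some procedure with budget $(n,m)$ is $\delta$-valid over $\mathcal K$ and certifies $\alpha$ with probability at least $1-\delta$ under this copula. Define
$$\Psi(t,b)=t+\frac{(s^2t-b)_+^2}{4\rho^2s^2\,b}.$$

**Theorem 4.1 (Gaussian sample size).** As $\alpha\to0$, the following hold.

(a) If $m\to\infty$, then $\log n^*(m,\alpha)\ge(1-o(1))\,\Psi(t,\log m)$.

(b) If $\log m/\log t\to\infty$, then $\log n^*(m,\alpha)=(1+o(1))\,\Psi(t,\log m)$.

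(c) If $m$ is fixed and $m!>1/\delta$, then $c_1t^2\le\log n^*(m,\alpha)\le t^{c_2}$ for small $\alpha$, where $c_1,c_2>0$ do not depend on $\alpha$.

For $m=\alpha^{-\mu}$ with $\mu>0$, part (b) gives $n^*=\alpha^{-\psi(\mu)+o(1)}$, where
$$\psi(\mu)=1+\frac{(1-\rho^2-\mu)_+^2}{4\rho^2(1-\rho^2)\mu}.$$
The least conceivable exponent, one, is attained exactly when $\mu\ge1-\rho^2$. Strengthening the assumption from $\mathcal L$ to $\mathcal T$ does not change the exponent.

For comparison, with standard Gaussian marginals the winner of a race of size $N$ has true value
$$-\rho\sqrt{2\log N}+O_P(1),\tag{4.1}$$
uniformly in $N$. So when the copula is known, one selection needs $n=\alpha^{-1/\rho^2+o(1)}$. By part (c), no polynomial sample size works with bounded $m$ once that knowledge is withdrawn.

**Table 1.** Exponent of $1/\alpha$ in the required number of simulations.

| | Known copula, $m=1$ | $\mu=0.05$ | $\mu=0.1$ | $\mu=0.25$ | $\mu=0.5$ |
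|---|---|---|---|---|---|
| $\rho=0.3$ | 11.11 | 46.15 | 21.03 | 6.32 | 2.03 |
| $\rho=0.6$ | 2.78 | 8.55 | 4.16 | 1.66 | 1.04 |
| $\rho=0.9$ | 1.23 | 1.64 | 1.13 | 1 | 1 |

## 5 Conclusion

Percentile guarantees far beyond the blind pick do not require a quantitative model of the simulator. Left tail decreasing dependence lets the true evaluations verify what the simulator has achieved. With unlimited simulation and an eventually successful simulator, the threshold for rank-based procedures is $m!=1/\delta$. With finite simulation and $C\in\mathcal B$, the certifiable depth $H_C$ describes the trade-off.

These results identify limits, and the procedures are not tuned for practice. The race sizes in Algorithm 1 and the factor $\Gamma$ in Algorithm 2 are very large. It remains open to reduce $\Gamma$, to find the exact power of $t$ in Theorem 4.1(c), and to treat true evaluations that are themselves noisy.

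## Appendix A Proofs of Main Results

We use two elementary facts.

**(F1)** Select the first $M$ candidates of a race. Let $\tau$ be the $U$-value of the next one, with $\tau=1$ if there is none. Given $\tau$, the selected $V$-values, in random order, are i.i.d. with distribution function $C(\tau,x)/\tau$.

**(F2)** Suppose that each $X_i$ is generated from $Z_i$ and an i.i.d. mark independent of the $Z$-values. The mark of each newly evaluated candidate is independent of everything seen so far. Hence a set of marks of probability $\epsilon$ is met within $m$ evaluations with probability at most $m\epsilon$.

### A.1 Proof of Proposition 3.1

For the lower bound, pick $m$ candidates blindly and announce $\alpha$ with the stated probability.

For the upper bound, start from $(U,V)$. Independently with probability $\alpha$, replace $V$ by an independent uniform value in $(-1,0)$. The resulting copula is in $\mathcal S$. Run a valid procedure on the original candidates. Whatever it does, with conditional probability at least $(1-\alpha)^m$ none of its evaluated candidates is replaced. On that event the run on the modified candidates is identical, and its output has percentile greater than $\alpha$. Hence $(1-\alpha)^m\Pr_C(\widehat\alpha\le\alpha)\le\delta$. ∎

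### A.2 Proof of Theorem 3.1

We need the following lemma.

**Lemma A.1.** Let $C\in\mathcal L$, and let $\mathcal R$ be a set of orderings of $m$ items. Run steps 1 and 2 of Algorithm 1 with any race sizes. The probability that every winner has $V>\alpha$ and their true ordering lies in $\mathcal R$ is at most
$$\frac{|\mathcal R|}{m!}+\sqrt{\frac{m\log(1+t)}{2d}} .$$

*Proof.* Let $V_j$ belong to the winner of a race of size $N_j$, and put $T_j=-\log V_j$. By (F1), $V_j$ has distribution function $G_j(x)=\mathbb E[C(\tau,x)/\tau]$. So $G_j(x)/x$ is non-increasing. For $y\ge0$ and $\epsilon>0$,
$$\Pr(y\le T_j<y+\epsilon)=G_j(e^{-y})-G_j(e^{-y-\epsilon})\le G_j(e^{-y})(1-e^{-\epsilon})\le\epsilon .$$
Set $S_j=T_j$ if $T_j<t$. Otherwise let $S_j$ be an independent uniform value in $[t,t+1]$. Then $S_j$ has a density $f_j\le1$ on $[0,t+1]$.

For a word $w$, let $f_w$ be the average of $f_j$ over indices beginning with $w$. Its entropy $\operatorname{Ent}(f_w)=-\int f_w\log f_w$ lies in $[0,\log(1+t)]$. Since $f_w$ is the average of $f_{w1},\dots,f_{wm}$, the Kullback–Leibler divergences satisfy
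$$\sum_{i=1}^m\operatorname{KL}(f_{wi}\,\|\,f_w)=m\operatorname{Ent}(f_w)-\sum_{i=1}^m\operatorname{Ent}(f_{wi}).$$
Averaged over the random $k$ and $w$, the right side telescopes to at most $m\log(1+t)/d$.

Given $w$, the vector $(S_{j_1},\dots,S_{j_m})$ has density $f_{w1}\otimes\dots\otimes f_{wm}$. By the inequalities of Pinsker and Jensen, its expected total variation distance from $f_w^{\otimes m}$ is at most $\sqrt{m\log(1+t)/(2d)}$. Under $f_w^{\otimes m}$ each ordering has probability $1/m!$. When every winner has $V>\alpha$, the $S$-values equal the $T$-values and so give the true ordering. ∎

*Lower bound.* For $m=1$, announce $\alpha$ with probability $\delta$. For $m\ge2$, fix $\epsilon\in(0,1)$. Choose $d$ so that the square root in Lemma A.1 is at most $\epsilon$. Then Algorithm 1 makes a false announcement with probability at most $1/m!+\epsilon$, throughout $\mathcal L$.

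Put $x_1=1$. Given $x_j>0$, the hypothesis on $C$ lets us choose $N_j$, and then $x_{j+1}\in(0,x_j)$, so that
$$\Pr\nolimits_C(x_{j+1}<V_j\le x_j)\ge1-\epsilon/m .\tag{A.1}$$
Since $j_1<\dots<j_m$, the algorithm certifies $\alpha$ with probability at least $1-\epsilon$ under $C$. Keep its announcement with probability $\min\{1,\delta/(1/m!+\epsilon)\}$, and abstain otherwise. This procedure is $\delta$-valid. Let $\epsilon\to0$.

*Upper bound.* Let $\omega$ consist of the order of the $Z$-values and the procedure's own randomness. Its law does not depend on the copula. Given $\omega$, the procedure is a finite decision tree. Each leaf specifies some $k\le m$ candidates and their true ordering. Let $\Omega$ be the event that some leaf certifies $\alpha$. Then $\Pr_C(\widehat\alpha\le\alpha)\le\Pr(\Omega)$.

The independence copula belongs to $\mathcal L$. Under it, given $\omega\in\Omega$, a specified certifying leaf is reached with all $k$ of its $V$-values above $\alpha$ with probability $(1-\alpha)^k/k!$. This is at least $(1-\alpha)^m/m!$. Validity gives $\Pr(\Omega)(1-\alpha)^m/m!\le\delta$. ∎

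### A.3 Proof of Proposition 3.2

By concavity in $u$, each newly evaluated candidate has $V\le\alpha$ with conditional probability at most $C(\alpha|0)$. A procedure valid at $C$ therefore certifies $\alpha$ with probability at most $\delta+mC(\alpha|0)$. If $q=0$, this tends to $\delta<1-\delta$ as $\alpha\to0$.

Now let $q>0$ and $k=\lceil qm/4\rceil$. Modify Algorithm 1 to announce $\alpha$ when the winners contain an improving subsequence of length $k$. The fraction of orderings with this property is at most $2^m/k!$, which is below $\delta/2$ for large $m$. Lemma A.1 then gives validity for large $d$.

By (F1), $p^C_{\rm success}(N,1,x)\to C(x|0)\ge q$ for each $x>0$. So we can arrange (A.1) with right side $q/2$. The winners that land in their own intervals form an improving subsequence, and their number dominates a $\operatorname{Binomial}(m,q/2)$ variable. This is at least $k$ with probability at least $1-\delta$ once $m$ is large, independently of $\alpha$. ∎

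### A.4 Proof of Theorem 3.2(a)

We need a standard relative error bound.

**Lemma A.2.** Let $R(y)$ count the values at most $y$ in an i.i.d. sample of size $M$ from a continuous distribution function $G$. Let $\eta\in(0,1]$, and let $r\ge16/\eta$ be even. With probability at least $1-200\eta^{-2}e^{-\eta^2r/96}$,
$$e^{-\eta}\le\frac{R(y)}{MG(y)}\le e^{\eta}\qquad\text{whenever }\max\{R(y),MG(y)\}\ge r.$$

*Proof.* We may take $G$ uniform. By Chernoff's bound, $|R(k/M)-k|\le\eta k/4$ for all integers $k\in[r/2,M]$, except with probability
$$\sum_{k\ge r/2}2e^{-\eta^2k/48}\le200\eta^{-2}e^{-\eta^2r/96}.$$
Assume these bounds. If $My<r/2$, then $R(y)<r$. Otherwise $\lfloor My\rfloor\ge8/\eta$. Comparison with the neighbouring integers puts $R(y)/(My)$ between $(1-\eta/4)(1-\eta/8)$ and $(1+\eta/4)(1+\eta/8)$. ∎

*Budget.* We have $N_j\le4rn+1$ and $M_j\le4rm+2$. Both totals are therefore within a factor $6r(J+1)\le\Gamma$ of $(n,m)$.

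*Validity.* Let $C\in\mathcal L$. As only ranks are used, take $(Z,X)=(U,V)$. Let $\tau_j$ be as in (F1) for race $j$, and put $G_j(x)=C(\tau_j,x)/\tau_j$. In each race apply Lemma A.2 twice: to all the $U$-values, and, given $\tau_j$, to the selected $V$-values. By the choice of $r$, all conclusions hold on an event of probability at least $1-\delta$. We work on this event from now on.

The score of an interval $(y,y']$ assigned to race $j$ satisfies
$$\log\frac{G_j(y')}{G_j(y)}-4\eta\ \le\ \text{score}\ \le\ \log\frac{G_j(y')}{G_j(y)}\ \le\ \log\frac{F_X(y')}{F_X(y)} .\tag{A.2}$$
The last inequality is the definition of $\mathcal L$. The intervals are disjoint and all have $y\ge\widehat X$. So the total score is at most $-\log F_X(\widehat X)$, which means $F_X(\widehat X)\le\widehat\alpha$.

*Attained level.* Let $C\in\mathcal B$ and write $h=h_{n,m}$. We first claim that
$$|\log(\tau_j/u_j)|\le\gamma\qquad\text{for all }j.$$
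Note that $u_jN_j\ge4r$. If $M_j<N_j$, exactly $M_j+1\in[u_jN_j,u_jN_j+2]$ of the $U$-values are at most $\tau_j$. Lemma A.2 then bounds the left side by $\eta+1/(2r)\le\gamma$. If $M_j=N_j$, then $\tau_j=1$ and $1/u_j\le1+1/(4r)$, which also suffices.

The function $h$ vanishes below $u_J=1/n$. For $k=1,\dots,J$, let $h_k$ be its supremum over $(u_k,u_{k-1}]$. If $h_k>0$, choose $x$ in that interval and $u$ feasible at $x$ with
$$\partial_xC(u,x)/C(u,x)\ge e^{-\gamma}h_k .$$
Let $j$ be the largest index with $\tau_j\ge u$; it exists since $\tau_0=1$. Either $j<J$ and $u>\tau_{j+1}$, or $j=J$ and $u\ge1/n=u_J$. In both cases
$$u\ge e^{-2\gamma}u_j\qquad\text{and}\qquad u\le\tau_j\le e^{3\gamma}u .$$

Concavity in $x$ and feasibility give
$$M_jG_j(u_{k+1})\ge e^{-\gamma}N_jC(u,u_{k+1})\ge e^{-3\gamma}N_jC(u,x)\ge e^{-5\gamma}N_j\max\Big\{\frac{u_j}m,\frac1n\Big\}\ge2r,$$
because $\gamma\le1/10$. Thus $R_j(u_{k+1})\ge r$, and $(u_{k+1},u_k]$ may be assigned to race $j$.

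Since $\tau_j\ge u$ and $C$ is concave in $x$,
$$C(\tau_j,u_k)-C(\tau_j,u_{k+1})\ge C(u,u_k)-C(u,u_{k+1})\ge(u_k-u_{k+1})\,\partial_xC(u,x).$$
Since $C$ is concave in $u$, we also have $C(\tau_j,u_k)\le e^{3\gamma}C(u,x)$. Using $\log y\ge1-1/y$, we obtain
$$\log\frac{G_j(u_k)}{G_j(u_{k+1})}\ge e^{-4\gamma}(u_k-u_{k+1})h_k\ge e^{-5\gamma}\int_{u_k}^{u_{k-1}}h(x)\,\mathrm dx .$$
Sum over the indices with $h_k>0$ and use (A.2). As $H_C(n,m)\le\log n$,
$$\log(1/\widehat\alpha)\ge H_C(n,m)-5\gamma\log n-4\eta J\ge H_C(n,m)-1.\qquad∎$$

### A.5 Proof of Theorem 3.2(b)

We construct a law with copula in $\mathcal L$ that the procedure is likely to confuse with $C$, but which has extra mass at excellent values.

*Step 1: the new marginal.* Put $\epsilon=\delta/m$ and
$$\lambda(x)=\sup\left\{\frac{\partial_xC(u,x)}{C(u,x)+1/n}:\ u\in[0,1],\ C(u,x)\ge\epsilon u\right\},\qquad A(x)=\Big(1+\frac1n\Big)\exp\Big(-\int_x^1\lambda\Big).$$
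The function $\lambda$ is measurable for the same reason as $h_{n,m}$. From $\partial_xC\le C/x$ and $C\le x$ we get $\lambda(x)\le1/(x+1/n)$. Hence
$$A(x)\ge x+1/n.\tag{A.3}$$

Let $N=4n\log n$. Separating the cases $C(u,x)\ge1/N$ and $C(u,x)<1/N$ gives
$$\lambda(x)\le h_{N,m/\delta}(x)+n\min\{1,1/(Nx)\}.$$
The last term has integral $n(1+\log N)/N\le1$. So $\alpha_0:=A(0)/A(1)$ satisfies
$$\log(1/\alpha_0)\le H_C(N,m/\delta)+1.\tag{A.4}$$

*Step 2: hiding mass.* Let $U$ now be uniform on $[-1/n,1]$, and let $W$ be independent and uniform on $(0,1)$. When $U>0$, let $V$ be the $W$-quantile of $C(\cdot|U)$. Given $U>0$, the pair $(U,V)$ has law $C$. Set $X'=V$ if $U>0$ and $W>\epsilon$, and $X'=0$ otherwise.

For $x\in[0,1]$, define $D(u,x)=(1+1/n)\Pr(U\le u,X'\le x)$. For $u\le0$ this equals $u+1/n$. For $u>0$, concavity of $C$ in its first argument gives
$$D(u,x)=\frac1n+\int_0^u\max\{C(x|v),\epsilon\}\,\mathrm dv=\frac1n+\epsilon u+\max_{0\le v\le u}\{C(v,x)-\epsilon v\}.\tag{A.5}$$

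We claim that $D(u,x)/A(x)$ is non-increasing in $x$. This is clear for $u\le0$. For $u>0$, let $v$ attain the maximum in (A.5). Then $C(v,x)\ge\epsilon v$ and $D(u,x)\ge C(v,x)+1/n$. Moreover, for $y<x$,
$$D(u,x)-D(u,y)\le C(v,x)-C(v,y).$$
So the Lipschitz function $\log D(u,\cdot)$ has derivative at most $\lambda$ almost everywhere. This proves the claim.

*Step 3: restoring the dependence condition.* Since $D(u,1)\le A(1)$, we may define
$$g(u)=\min\{x\in[0,1]:D(u,x)\le A(x)\},\qquad X''=\max\{X',g(U)\}.$$
By the claim, $g(u)\le x$ if and only if $D(u,x)\le A(x)$. The function $D(\cdot,x)$ is continuous and non-decreasing, and starts at zero. Therefore
$$(1+1/n)\Pr(U\le u,X''\le x)=\min\{D(u,x),A(x)\}.$$
The claim and $D(1,1)=A(1)$ give $D(1,x)\ge A(x)$. It follows that
$$\Pr(X''\le x)=\frac{A(x)}{A(1)},\qquad\Pr(U\le u\mid X''\le x)=\min\Big\{\frac{D(u,x)}{A(x)},1\Big\}.$$
The second expression is non-increasing in $x$. The only atom of $X''$ is at zero, with mass $\alpha_0$. Replace the value zero by an independent uniform value in $(-1,0)$, and call the result $\widetilde X$. Then $(U,\widetilde X)$ has continuous marginals and a copula in $\mathcal L$, and $\Pr(\widetilde X<0)=\alpha_0$.

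We next show that $\widetilde X=V$ almost surely on $\{U>0,W>\epsilon\}$. On that event, every rational $x\in[V,1]$ has $C(x|U)\ge W>\epsilon$. By concavity, almost surely $C(x|v)>\epsilon$ for almost every $v\in(0,U)$. Then (A.5) and (A.3) give
$$D(U,x)=C(U,x)+1/n\le A(x).$$
Thus $g(U)\le x$ for all such $x$. So $g(U)\le V$, as required.

*Step 4: coupling.* Draw the candidates from this construction. With probability at least $(1+1/n)^{-n}\ge1/e$, all have $U>0$. Condition on this, and run the procedure on the pairs $(U_i,V_i)$, which are then i.i.d. with law $C$.

By (F2), it evaluates a candidate with $W\le\epsilon$ with probability at most $m\epsilon=\delta$. Otherwise the run on $(U_i,\widetilde X_i)$ is identical and returns a non-negative value. In that case any announcement $\widehat\alpha<\alpha_0$ is false for the new law. Validity gives
$$e^{-1}\big(\Pr\nolimits_C(\widehat\alpha<\alpha_0)-\delta\big)\le\delta.$$
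Hence $\Pr_C(\widehat\alpha<\alpha_0)\le4\delta$, and (A.4) completes the proof. ∎

### A.6 Proof of Theorem 4.1

In this proof we reverse signs, so that larger values are better. Write $X=\rho Z+sW$ with $Z,W$ independent standard Gaussians. For $a>0$ and $z\ge z_0:=\rho a/s$, put
$$y_1=\rho z+sa,\qquad E=\frac{a^2}{2s^2}+z_0(z-z_0).$$
Substitution gives
$$\Psi(E,a^2/2)=E+\frac{(z-z_0)^2}{2}=\frac{z^2+a^2}{2}.\tag{A.6}$$

Note that $\Psi(t,b)=t\psi(b/t)$ is increasing in $t$, and that $v\mapsto\log\psi(e^v)$ is uniformly continuous. Small relative changes in $t$ and $b$ therefore cause uniformly small relative changes in $\Psi$. Write $b=\log m$.

*Part (a).* Take a procedure as in the definition of $n^*$. It returns a candidate in the best $100\alpha$ percent with probability at least $1-2\delta>1/2$. Hence $n\alpha\ge1/2$, that is, $\log n\ge t-\log2$.

This proves (a) if $b\ge s^2t$. It also does so if $\log n\le b/s^2$, since then $\Psi(t-\log2,b)=t-\log2$. In the remaining case, set $a=\sqrt{2b}$ and $z=\sqrt{2\log(n/m)}$. Then $z\ge z_0$.

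A candidate with $X\ge y_1$ has either $W\ge a$ or $Z\ge z$. In the second case,
$$zZ+aW=(a/s)X+(z-z_0)Z\ge z^2+a^2=2\log n .$$
By (F2) and a union bound over the $n$ candidates,
$$\Pr(\widehat X\ge y_1)\le mQ\big(\sqrt{2\log m}\big)+nQ\big(\sqrt{2\log n}\big)\to0 .$$

Let $f(w)=\phi(w)$ for $w\le a$, and $f(w)=\phi(a)e^{-a(w-a)}$ for $w>a$. Then $f$ is log-concave, $f\ge\phi$, and $c:=\int f\le1+\phi(a)/a$. Let $\widetilde W$ have density $f/c$, independently of $Z$, and put $\widetilde X=\rho Z+s\widetilde W$. By log-concavity, the copula of $(Z,\widetilde X)$ lies in $\mathcal T$.

We can couple $W$ and $\widetilde W$ to differ with probability at most $\phi(a)/a=o(1/m)$. By (F2), the two runs agree with probability $1-o(1)$. So under the new law, the procedure certifies $\alpha$ and returns a value below $y_1$ with probability at least $1-\delta-o(1)>\delta$. Validity forces
$$\alpha\ge\Pr(\widetilde X\ge y_1)\ge Q(z_0)\Pr\Big(\widetilde W\ge a+\frac{\rho(z-z_0)}s\Big)=Q(z_0)\frac{\phi(a)}{ac}e^{-z_0(z-z_0)}=e^{-E-O(\log a)}.$$
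Thus $E\ge t-O(\log t)$. By (A.6), $\log n=\Psi(E,b)\ge(1-o(1))\Psi(t,b)$.

*Part (b).* We bound $H_C$ from below. Put $u=Q(\zeta)$ and $x=Q(y)$. Then $C(u,x)$ is the probability of $B=\{Z\ge\zeta,X\ge y\}$. Conditioning on $Z$ and using $\phi(w)\ge wQ(w)$ gives
$$-\frac{\partial}{\partial y}\log\Pr(B)\ge\frac{y-\rho\,\mathbb E[Z\mid B]}{s^2}.\tag{A.7}$$

A Gaussian variable $Y$ of variance at most one satisfies $\mathbb E[Y-k\mid Y\ge k]\le(\mathbb EY-k)_++1$. Suppose that $\zeta\ge\rho y$ and $y\ge\rho\zeta$. Apply this inequality to $Z$ given $X$, and to $X$ given $Z$:
$$\mathbb E[Z-\zeta\mid B]\le\rho\,\mathbb E[X-y\mid B]+1,\qquad\mathbb E[X-y\mid B]\le\rho\,\mathbb E[Z-\zeta\mid B]+1 .$$
Hence $\mathbb E[Z\mid B]\le\zeta+1/(1-\rho)$.

For $0\le y\le y_1$, choose $w=\min\{sy,a\}$ and $\zeta=(y-sw)/\rho$. Then $\zeta\ge\rho y$, $y\ge\rho\zeta$ and $\zeta\le z$. Also $\Pr(B)\ge Q(\zeta)Q(a)$. So this level is feasible for
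$$m'=\frac1{Q(a)},\qquad n'=\frac{1}{Q(z)Q(a)}.$$
The right side of (A.7) is at least $\min\{y,a/s\}-O(1)$. Integration gives
$$H_C(n',m')\ge\int_0^{y_1}\min\{y,a/s\}\,\mathrm dy-O(y_1)=E-O(y_1)\ge(1-O(1/a))E,$$
where the last step uses $E\ge ay_1/(2s)$.

We may assume $b\le s^2t$, since extra evaluations can be discarded without changing $\Psi$. Fix a small $\epsilon>0$. Choose $a^2/2=(1-\epsilon)b$, and then $z\ge z_0$ with $E=(1+\epsilon)t$. By (A.6),
$$\log m'\sim(1-\epsilon)b,\qquad\log n'\sim\Psi\big((1+\epsilon)t,(1-\epsilon)b\big)=O(t^2).$$
Apply Theorem 3.2(a) with inputs $(n',m',\delta)$. Here $\log\Gamma=O(\log t)=o(b)$. For small $\alpha$ we have $\Gamma m'\le m$ and $H_C(n',m')-1\ge t$. Hence $n^*\le\Gamma n'$. Letting $\epsilon\to0$ and using (a) proves (b).

*Part (c).* Suppose that $\log n^*(m,\alpha)=o(t^2)$ along a sequence of values of $\alpha$. Choose $b\to\infty$ so slowly that $b=o(t)$ and $b\log n^*(m,\alpha)=o(t^2)$. Since $n^*$ is non-increasing in $m$, we get $\log n^*(e^b,\alpha)=o(\Psi(t,b))$. This contradicts (a).

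For the upper bound, use Algorithm 1 with
$$d=\left\lceil\frac{m\log(1+t)}{2(\delta-1/m!)^2}\right\rceil,\qquad N_j=2^{\ell j^2}.$$
It is $\delta$-valid over $\mathcal L$ by Lemma A.1. By (4.1), the winner of race $j$ has true value $\rho j\sqrt{2\ell\log2}+O_P(1)$, uniformly in $j$ and $\ell$. So a large integer $\ell$, depending only on $\rho$, $m$ and $\delta$, puts the $m$ winners in order with probability at least $1-\delta$. At most $m\,2^{\ell m^{2d}}$ candidates are simulated, and $m^{2d}=t^{O(1)}$. ∎
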